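# A Fourth-Root Barrier for Group Selection by Half-Thresholding under Correlated Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a normal linear model with known error variance $\sigma^2$ and $G$ groups of bounded size, of which at most $s$ are active, where $s\gg(\log G)^2$. Half-thresholding with a polynomial-tailed global-local $g$-prior is known to be selection consistent for block orthogonal designs. We ask how strong the signals must be for consistency to hold uniformly over all designs whose normalized Gram matrix has its spectrum in a fixed interval $[C_1,C_2]$, where $0<C_1<C_2$. For every deterministic global parameter $\tau$ with $\log(1/\tau)\gg\log G$, we find the threshold together with its constant. Its smallest value has order $\sigma s^{1/4}/\sqrt n$ and is attained with $\log(1/\tau)\asymp\sqrt s$. No data-dependent choice of $\tau\in(0,1]$ lowers this value by more than a factor of $1.14$. Tuned, empirical Bayes and full Bayes rules that keep $\tau$ in $[G^{-C},1]$ need signals of order at least $\sigma\sqrt{s/(n\log G)}$. By comparison, thresholded least squares needs only order $\sigma\sqrt{\log G/n}$. The lower bounds come from explicit designs whose correlations are all $O(s^{-1/2})$.

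## 1 Introduction

A continuous shrinkage prior sets no coefficient exactly to zero, so it must be paired with a decision rule before it can select predictors. We study one such rule in the grouped regression model

$$\mathbf y=\sum_{g=1}^G\mathbf X_g\beta_g+\boldsymbol\epsilon,\qquad \boldsymbol\epsilon\sim\mathcal N_n(0,\sigma^2I_n).\tag{1.1}$$

The half-thresholding (HT) rule selects a group when its posterior mean is more than half as long as its least squares estimate. The cut-off of one half goes back to Carvalho et al. (2010) [6]. Tang et al. (2018) [11] introduced the ratio form and analyzed it for orthogonal designs.

Paul, Ghosh and Chakrabarti (2023) [9] extended the rule to groups through a global-local version of the $g$-prior. For block orthogonal designs they proved selection consistency with a growing number $s$ of active groups, allowing coefficients as small as $n^{-\alpha}$ for any $\alpha<1/2$. A rule usable without orthogonality was the main motivation for their prior, and their simulations on such designs are favorable. This raises the question of how much of their theory survives when block orthogonality is replaced by their bounded eigenvalue condition (C1) alone.

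Earlier work on correlated designs gives sufficient conditions. Song and Liang (2023) [10] proved selection consistency for polynomial-tailed priors with a different rule. They allow more predictors than observations, but require coefficients of order at least $\sqrt{s\log p/n}$, where $p$ is the number of predictors, and a flatness condition on the prior. Boss et al. (2024) [4] studied estimation with a grouped shrinkage prior under correlation. On the negative side, Bhattacharya et al. (2016) [2] gave contraction lower bounds in the normal means model, under assumptions that exclude polynomial-tailed local priors.

The obstruction we find is related to a familiar one. Zhao and Yu (2006) [12] and Zou (2006) [13] showed that the shrinkage which the LASSO applies to active variables can force a correlated inactive variable into the model. Loh and Wainwright (2017) [8] showed that penalties whose derivative vanishes for large arguments avoid the resulting incoherence conditions. A polynomial tail lies between these cases, since its logarithmic derivative tends to zero without reaching it. We determine the exact cost of this remaining slope for the HT rule.

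Our results assume known $\sigma$, bounded group sizes, (C1) and $s\gg(\log G)^2$, and they concern the worst case over designs and signals. They are as follows.

1. For each deterministic global parameter with $\log(1/\tau)\gg\log G$, we find the exact signal threshold for selection consistency (Theorem 1). Its minimum is an explicit multiple of $\sigma s^{1/4}/\sqrt n$ (Corollary 1).
2. The tuned, empirical Bayes and full Bayes rules of [9] need signals of order at least $\sigma\sqrt{s/(n\log G)}$ (Theorem 2).
3. Below another explicit multiple of $\sigma s^{1/4}/\sqrt n$, there is an example in which, with probability tending to one, no $\tau\in(0,1]$ selects the correct model (Theorem 3).

Thus the signal condition of [9] does not extend to (C1), however close the condition number is to one. To our knowledge, neither the lower bounds nor the matching upper bound were previously known.

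Section 2 describes the prior, the rule and the unfavorable designs. Section 3 states the results, Section 4 proves them, and Section 5 concludes.

### 1.1 Notation

Limits are taken as $n\to\infty$, and dependence on $n$ is often suppressed. We write $a_n\gg b_n$ if $a_n/b_n\to\infty$, and $a_n\asymp b_n$ if the ratio stays between two positive constants. The letters $c$ and $C$ denote positive constants that may change from line to line. The symbol $|\cdot|$ denotes Euclidean norm or cardinality, and $x_+=\max(x,0)$. For a set $S$ of groups, $x_S$ is the vector $x$ with all other groups set to zero. The true coefficient vector is $\beta^0$, and $\mathcal A=\{g:\beta_g^0\ne0\}$.

## 2 The Prior and the Half-Thresholding Rule

### 2.1 Hierarchical form

Group $g$ has $m_g$ columns. Following [9], we take, independently over $g$,

$$\beta_g\mid\lambda_g,\tau\sim\mathcal N_{m_g}\big(0,\sigma^2\tau^2\lambda_g^2(\mathbf X_g^T\mathbf X_g)^{-1}\big),\qquad \lambda_g^2\sim\pi_\lambda(u)=u^{-a-1}L(u).\tag{2.1}$$

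Here $\pi_\lambda$ is a fixed probability density, $a>0$, and $L$ is slowly varying at infinity. The horseshoe has $a=1/2$. We do not need the bounds on $L$ imposed in [9]. Throughout, $\sigma$ is known and $\tau\in(0,1]$.

Put $\Sigma=\mathbf X^T\mathbf X/n$, $V=\Sigma^{-1}$ and $Q_g=\mathbf X_g^T\mathbf X_g/n$. We work with $\theta=\sqrt n\,\beta/\sigma$. On this scale the least squares estimator is

$$z=\theta^0+\xi,\qquad \xi\sim\mathcal N(0,V).$$

With $\bar\theta=E(\theta\mid\mathbf y,\tau)$, the HT rule, which is equation (2.6) of [9], selects

$$\widehat{\mathcal A}(\tau)=\{g:|\bar\theta_g|>|z_g|/2\}.\tag{2.2}$$

An empirical Bayes rule substitutes an estimate of $\tau$. A full Bayes rule averages $\bar\theta$ over the posterior of $\tau$ before thresholding.

**Assumption 1.** The integer $m$ and the constants $0<C_1<C_2$ are fixed. Moreover $s\le G\le n/m$, $G\to\infty$ and $s\gg(\log G)^2$.

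We measure the strength of an active group by

$$r_g=\frac{(\theta_g^0)^TQ_g\theta_g^0}{|Q_g\theta_g^0|}.$$

Let $\mathcal C_n(t)$ be the class of pairs $(\mathbf X,\beta^0)$ with $G$ groups of sizes at most $m$ such that

$$C_1I\preceq\Sigma\preceq C_2I,\qquad |\mathcal A|\le s,\qquad \min_{g\in\mathcal A}r_g\ge t.$$

The first requirement is condition (C1) of [9]. It gives $(C_1/C_2)|\theta_g^0|\le r_g\le|\theta^0_g|$. If $Q_g$ is a multiple of the identity, as it is for singleton groups, then $r_g=\sqrt n\,|\beta_g^0|/\sigma$.

The following quantities are used throughout:

$$k=m+2a,\qquad \ell=2a\log(1/\tau),\qquad v_1=1/C_2,\qquad v_2=1/C_1,$$

$$D=\sqrt{v_2}-\sqrt{v_1},\qquad \omega(v)=\sqrt{(v-v_1)(v_2-v)}\quad(v_1\le v\le v_2).$$

### 2.2 Motivation for the fourth root

The following heuristic is not used in the proofs. Including a group costs about $\ell$ in log prior density. At a signal of size $t$, the log prior also has a slope of about $k/t$, whatever the value of $\tau$. Over $s$ active groups these slopes form a vector of length $k\sqrt s/t$.

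An inactive group that is correlated with this vector can gain order $s/t^2$ in log posterior density by entering the model. Keeping it out requires $\ell\gtrsim s/t^2$. Keeping the active groups in requires $t^2\gtrsim\ell$. Both can hold only if $t^4\gtrsim s$.

### 2.3 The star design

Let every group have size $m$. Given $v\in[v_1,v_2]$, put

$$N=s-2,\qquad \nu=\frac{\omega(v)}{v\sqrt N},\qquad v'=\frac{v_1v_2}{v},\qquad v''=v_1+v_2-v=v'+\frac{\omega(v)^2}{v}.$$

Call group $1$ the *hub*, groups $3,\dots,s$ the *spokes*, and the other groups *isolated*. Let $V$ be the covariance matrix of

$$\xi_1=\sqrt v\,\chi_1,\qquad \xi_g=\nu\xi_1+\sqrt{v'}\,\chi_g\ \ \text{(spokes)},\qquad \xi_g=\sqrt{v_2}\,\chi_g\ \ \text{(isolated)},\tag{2.3}$$

where the $\chi_g$ are independent $\mathcal N_m(0,I)$ vectors.

In each of the $m$ coordinates, the hub and the normalized sum of the spokes have variances $v$ and $v''$ and covariance $\omega(v)$. This $2\times2$ matrix has eigenvalues $v_1$ and $v_2$. The remaining eigenvalues of $V$ are $v'$ and $v_2$. Hence any $\mathbf X$ with $\mathbf X^T\mathbf X=nV^{-1}$ satisfies (C1), and such an $\mathbf X$ exists because $mG\le n$.

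Every $Q_g$ is a multiple of the identity. The only nonzero off-diagonal blocks of $\Sigma$ join the hub to a spoke. They equal $-(\nu/v')I$, which is $O(s^{-1/2})$.

Let $e=(1,\dots,1)^T/\sqrt m$, and take

$$\theta_1^0=t_0e,\qquad \theta_2^0=\dots=\theta_s^0=te,\qquad \theta_g^0=0\quad(g>s),$$

where $t_0\in\{0,t\}$. We denote this member of $\mathcal C_n(t)$ by $\operatorname{Star}(v,t_0,t)$.

## 3 Main Theoretical Results

The prior (2.1) and Assumption 1 are in force throughout this section.

### 3.1 The exact threshold when $\tau$ is a tuning parameter

Define

$$t_{\rm I}(\ell)=kD\sqrt{\frac{s}{2\ell}},\qquad t_{\rm II}(\ell)=\max_{v_1\le v\le v_2}\left\{\sqrt{\frac{\ell v}2}+\sqrt{\frac{\ell v}2+k\,\omega(v)\sqrt s}\right\},$$

and let $t^*(\ell)=\max\{t_{\rm I}(\ell),t_{\rm II}(\ell)\}$. The first term governs false inclusions and the second governs omissions.

**Theorem 1.** *Let $\tau_n$ be deterministic, with $\ell_n=2a\log(1/\tau_n)\gg\log G$.*

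*(a) If $\liminf t_n/t^*(\ell_n)>1$, then*

$$\inf_{\mathcal C_n(t_n)}P\big(\widehat{\mathcal A}(\tau_n)=\mathcal A\big)\to1.$$

*(b) If $\limsup t_n/t^*(\ell_n)<1$, then the same infimum tends to $0$.*

To optimize over $\tau$, put

$$\Psi=\max_{v_1\le v\le v_2}\{\omega(v)+D\sqrt v\}.$$

**Corollary 1.** *If $\liminf t_n^2/\sqrt s>k\Psi$, then the HT rule with*

$$\tau_n=\exp\left(-\frac{kD^2\sqrt s}{4a\Psi}\right)\tag{3.1}$$

*is selection consistent uniformly over $\mathcal C_n(t_n)$. If $\limsup t_n^2/\sqrt s<k\Psi$, then $\inf_{\mathcal C_n(t_n)}P(\widehat{\mathcal A}(\tau_n)=\mathcal A)\to0$ for every deterministic sequence $\tau_n\in(0,1]$. Moreover,*

$$1\le\frac{\Psi}{v_2-v_1}\le\min\left\{\frac{3\sqrt3}{4},\ \frac12+\frac{\sqrt{v_2}}{\sqrt{v_1}+\sqrt{v_2}}\right\}.\tag{3.2}$$

**Remark 1.** The barrier belongs to the procedure and not to the selection problem. Under (C1), $\max_g|\xi_g|^2\le C\log G$ with probability tending to one. Thresholding $|z_g|$ therefore succeeds once $t^2$ exceeds a sufficiently large multiple of $\log G$.

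### 3.2 Lower bounds for the empirical Bayes and full Bayes approaches

The two empirical Bayes estimates in [9] lie in $[G^{-1},1]$ and $[G^{-2},1]$. The tuning condition (B2) and the hyperprior condition D1 of that paper also confine $\tau$ to an interval $[G^{-C},1]$. The next result covers all these choices.

**Theorem 2.** *Let $\ell_n\to\infty$ with $\ell_n=o(\sqrt s)$, and put $\tau_n=e^{-\ell_n/(2a)}$. Suppose that $\limsup t_n/t_{\rm I}(\ell_n)<1$. Then some member of $\mathcal C_n(t_n)$ has an inactive group with the following property. With probability tending to one, it is selected for every $\tau\in[\tau_n,1]$, and also by every full Bayes rule whose prior on $\tau$ is supported in $[\tau_n,1]$.*

*In particular, this holds for the interval $[G^{-C},1]$ whenever*

$$\limsup\frac{t_n^2\log G}{s}<\frac{k^2D^2}{4aC}.$$

A different estimate of $\tau$ could avoid this bound by taking much smaller values. It still could not cross the fourth-root barrier.

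**Theorem 3.** *Suppose that*

$$\limsup\frac{t_n^2}{\sqrt s}<(m+2a)\left(\frac1{C_1}-\frac1{C_2}\right).$$

*Then there is a member of $\mathcal C_n(t_n)$ for which*

$$P\big(\widehat{\mathcal A}(\tau)=\mathcal A\ \text{ for some }\tau\in(0,1]\big)\to0.$$

Here $\tau$ may depend on the data, the design and even $\beta^0$. By (3.2), such a choice improves the signal size in Corollary 1 by a factor of at most $(3\sqrt3/4)^{1/2}<1.14$. The possible improvement vanishes as $C_2/C_1\downarrow1$.

**Remark 2.** Let $G\asymp n$ and $s\asymp n^\epsilon$ with $0<\epsilon<1$. Suppose that the coefficients in active groups are at least of order $n^{-\alpha}$, as in condition (A2) of [9]. Their block orthogonal theorem allows every $\alpha<1/2$. Under (C1) alone, the worst-case behavior is as follows.

| Treatment of $\tau$ | Conclusion |
|---|---|
| Tuned, empirical Bayes or full Bayes, as in [9] | fails if $\alpha>1/2-\epsilon/2$ |
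| Any data-dependent value in $(0,1]$ | fails if $\alpha>1/2-\epsilon/4$ |
| The choice (3.1) | consistent if $\alpha<1/2-\epsilon/4$ |

**Remark 3.** The order $s/\log G$ in Theorem 2 is attained by $\tau=G^{-C}$ with $C$ large. Indeed, the proof of Theorem 1(a) is deterministic on an event that does not involve $\tau$. Hence, for each $\gamma<1$, there is an $M$ such that its conclusion holds whenever $\ell\ge M\log G$ and $t\ge t^*(\ell)/\gamma$. Otherwise, one could choose errors on that event along a subsequence with $\ell/\log G\to\infty$, contradicting the proof. In particular, such a $\tau$ gives consistency under (C1) when the active coefficients are bounded away from zero.

## 4 Proofs

We begin with four lemmas. Write $p_g$ for the prior density of $\theta_g$ given $\tau$, and put $k_g=m_g+2a$.

**Lemma 1.** *The density $p_g$ decreases along rays from the origin. Uniformly over groups, designs satisfying (C1) and $\tau\in(0,1]$, as $|x|/\tau\to\infty$,*

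$$\nabla\log p_g(x)=-(k_g+o(1))\frac{Q_gx}{x^TQ_gx},\tag{4.1}$$

$$\log p_g(x)=-\ell-k_g\log|x|+o\big(\log(|x|/\tau)\big).\tag{4.2}$$

*When $|x|/\tau$ and $|x'|/\tau$ are large enough,*

$$\big|\log p_g(x)-\log p_g(x')\big|\le C+C\big|\log(|x|/|x'|)\big|.\tag{4.3}$$

*When $r/\tau$ is large enough, the prior probability of $\{|\theta_g|>r\}$ is at most $C(\tau/r)^a$.*

*Proof.* We have $p_g(x)=(\det Q_g)^{1/2}\tau^{-m_g}f_{m_g}\big((x^TQ_gx)^{1/2}/\tau\big)$, where

$$f_j(r)=\int_0^\infty(2\pi u)^{-j/2}e^{-r^2/(2u)}\pi_\lambda(u)\,du$$

is decreasing. Potter's bound [3, Theorem 1.5.6] gives a $u_0$ such that $L(u)/L(u')\le2\max(u/u',u'/u)^{a/2}$ for $u,u'\ge u_0$. The integral over $u\le u_0$ is exponentially small in $r^2$. On the remaining range, substitute $u=r^2w$ and use dominated convergence to obtain

$$f_j(r)\sim2^a\pi^{-j/2}\Gamma(a+j/2)\,r^{-j-2a}L(r^2).$$

Since $f_j'(r)=-2\pi rf_{j+2}(r)$, it follows that $rf_j'(r)/f_j(r)\to-(j+2a)$. This is (4.1). Integrating it gives (4.2), (4.3) and $f_j(r)\le r^{-j-a}$ for large $r$. The last inequality gives the tail bound. ∎

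The first inequality in the next lemma is the variance bound of Bhatia and Davis (2000) [1].

**Lemma 2.** *Let $M$ be symmetric with spectrum in $[v_1,v_2]$, let $|w|=1$, and put $v=w^TMw$. Then*

$$|Mw-vw|\le\omega(v)\le D\sqrt v.$$

*The second inequality is an equality at $v=\sqrt{v_1v_2}$.*

*Proof.* Expand $w^T(M-v_1I)(v_2I-M)w\ge0$ for the first inequality. For the second, note that $D^2v-\omega(v)^2=(v-\sqrt{v_1v_2})^2$. ∎

**Lemma 3.** *Let $\rho\to\infty$, let $\mu=O(\rho)$ be real, and let $v\in[v_1,v_2]$. Suppose that the posterior density of $\theta_g$ is proportional to $p_g(h)\Lambda(h)$, where*

*(i) $\log\Lambda(h)=-|h-\mu e|^2/(2v)+o(\rho^2)$ uniformly on $|h|\le M\rho$, for each fixed $M$;*

*(ii) $\log\Lambda(h)\le-c|h|^2$ on $|h|\ge M_0\rho$, for some fixed $c,M_0>0$.*

*Then the following hold for any fixed $\epsilon_0>0$.*

*(a) For every $\tau\in(0,1]$, $|\bar\theta_g|\le|\mu|+o(\rho)$.*

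*(b) If $2v\ell\le\mu^2-\epsilon_0\rho^2$, then $\bar\theta_g=\mu e+o(\rho)$.*

*(c) If $2v\ell\ge\mu^2+\epsilon_0\rho^2$, then $\bar\theta_g=o(\rho)$.*

*Proof.* Fix a small $\eta>0$ and put $\ell'=-\log p_g(\rho e)$. By Lemma 1, $\ell'=\ell+o(\ell+\rho^2)$. The same lemma gives $p_g(h)\le C_\eta e^{-\ell'}$ for $|h|\ge\eta\rho$ and $p_g(h)\ge ce^{-\ell'}$ for $|h-\mu e|\le1$. It also shows that the prior mass of $\{|h|\le\sqrt\rho\}$ tends to one. Therefore

$$\int p_g\Lambda\ge\exp\big\{-\min(\ell',\mu^2/(2v))-o(\rho^2)\big\}.\tag{4.4}$$

By (i) and (ii), the integral of $(1+|h|)p_g(h)\Lambda(h)$ is at most

- $\exp(-\ell'-c_\eta\rho^2)$ over $\{|h|>\eta\rho,\ |h-\mu e|>\eta\rho\}$;
- $\exp(-\mu^2/(2v)+C\eta\rho^2)$ over $\{|h|\le\eta\rho\}$;
- $\exp(-\ell'+o(\rho^2))$ over $\{|h|>\eta\rho\}$.

Relative to (4.4), the first bound is always exponentially small in $\rho^2$. So is the second in case (b), if $\eta$ is small enough, and so is the third in case (c). The three claims thus hold with error $\eta\rho+o(1)$. Let $\eta\downarrow0$. ∎

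**Lemma 4.** *Consider $\operatorname{Star}(v,t_0,t)$ with $t^2\gg\log s$. Put*

$$B=k\sqrt s/t,\qquad \rho=t_0+B,\qquad \mu=t_0-\omega(v)B,$$

*and suppose that $\rho\to\infty$. Fix $\epsilon_1\in(0,1)$. On an event of probability tending to one, $|\xi_1|\le\sqrt\rho$ and the hub satisfies (i) and (ii) of Lemma 3, uniformly over all $\tau\in(0,1]$ with*

$$2\ell v''\le(1-\epsilon_1)t^2.\tag{4.5}$$

*Proof.* Work on the event where $|\xi_1|\le\sqrt\rho$ and $\max_{g\le s}|\xi_g|^2\le C\log s$. The argument applies to every sequence of data in this event and every sequence $\tau$ satisfying (4.5), which gives uniformity.

Let $p$ be the common prior density of the spokes, let $\phi$ be the $\mathcal N_m(0,v'I)$ density, and put $F=p*\phi$. By (2.3), the spokes can be integrated out separately. With $u=h-z_1$, we may take

$$\Lambda(h)=\exp\left\{-\frac{|u|^2+\omega(v)^2B^2}{2v}\right\}\prod_{g=3}^s\frac{F(z_g+\nu u)}{F(z_g)}.\tag{4.6}$$

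Put $p_*=p(te)$. By Lemma 1, $\log p_*=-\ell+o(t^2)$, and $p(x)\le t^Cp_*$ for $|x|\ge\sqrt t$. Let $\eta\to0$ so slowly that $\eta^2t^2\gg\log(st)$ and $\eta\sqrt N\to\infty$. Then $\rho=o(\eta\sqrt N\,t)$.

*The range $|u|\le\eta\sqrt N\,t$.* Every argument $y$ of $F$ in (4.6) satisfies $|y-te|\le C\eta t$. On this ball define

$$F_*(y)=\int_{|w|\le\eta t}p(y-w)\phi(w)\,dw.$$

By (4.1), $F_*(y)=(1+o(1))p_*$ and $\nabla\log F_*(y)=-(ke+o(1))/t$. Splitting the omitted integral according to whether $|y-w|\ge\sqrt t$ gives

$$0\le F(y)-F_*(y)\le t^Cp_*e^{-c\eta^2t^2}+e^{-(1-o(1))t^2/(2v')}=o(p_*/N).$$

The last step uses (4.5) and $v'\le v''$. The logarithm of the product in (4.6) is therefore

$$-\frac{\omega(v)B}{v}e^Tu+o(B|u|)+o(1).$$

Consequently

$$\log\Lambda(h)=-\frac{|h-\mu e-\xi_1|^2}{2v}+o(B|u|)+o(1).$$

This proves (i), and it proves (ii) in the present range.

*The range $|u|>\eta\sqrt N\,t$.* For every $y$,

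$$F(y)\le t^Cp_*+C\exp\{-(|y|-\sqrt t)_+^2/(2v')\}.$$

Since $F(z_g)\sim p_*$ and $\ell=O(t^2)$, we obtain, uniformly in $y$,

$$\log\frac{F(y)}{F(z_g)}\le\Big(\ell-\frac{|y|^2}{2v'}\Big)_++o(t^2).$$

The positive part is an $O(t)$-Lipschitz function of $y$. Replacing $z_g$ by $te$ in its argument thus costs $o(t^2)$. Hence

$$\log\Lambda(h)\le\max\Big\{-\frac{|u|^2}{2v},\ N\ell-J(u)\Big\}+o(Nt^2),\qquad J(u)=\frac{|u|^2}{2v}+\frac{N|te+\nu u|^2}{2v'}.$$

Applying the Cauchy–Schwarz inequality to $t\le|te+\nu u|+\nu|u|$ gives $t^2\le2J(u)v''/N$. By (4.5), $N\ell\le(1-\epsilon_1)J(u)$, so the maximum is at most $-\epsilon_1|u|^2/(2v)$.

The term $o(Nt^2)$ does not depend on $\eta$. If $\eta\to0$ slowly enough, it is $o(|u|^2)$ throughout this range. This completes the proof of (ii). ∎

### Proof of Theorem 1(a)

We write the posterior as a sum over models and compare Gaussian integrals, as Castillo et al. (2015) [7] do for spike-and-slab priors. In our setting the slope of the log prior contributes at leading order, so we keep it in the Gaussian exponent.

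The classes decrease with $t$, so it suffices to take $t=t^*(\ell)/\gamma$ for a fixed $\gamma<1$. Put $B=k\sqrt s/t$. The definition of $t^*$ gives

$$DB\le\gamma\sqrt{2\ell},\qquad \omega(v)B+\sqrt{2\ell v}\le\gamma t\quad(v_1\le v\le v_2).\tag{4.7}$$

In particular, $B^2=O(\ell)$ and $\ell=O(t^2)$. By Lemma 2, $\omega(v)B\le\sqrt{2\ell v}$, and therefore

$$\omega(v)B\le\gamma t/2\quad(v_1\le v\le v_2).\tag{4.8}$$

Write $\|x\|^2=x^T\Sigma x$. Let $P_S$ be the orthogonal projection, in this norm, onto vectors supported on $S$. Then $V_S=P_SV$ is the matrix $\Sigma_{SS}^{-1}$ padded with zeros. For a set $S$ of groups put

$$R=\mathcal A\setminus S,\quad T=S\setminus\mathcal A,\quad W=\mathcal A\cup S,\quad N_S=|R|+|T|,\quad M_S=|\theta_R^0|^2+\ell|T|.$$

Note that $M_S\ge c\ell N_S$ and $M_{\mathcal A}=0$.

There are at most $G^j$ sets $S$ with $N_S=j$. Chi-square tail bounds and a union bound show that, with probability tending to one, for all $S$ and $g$,

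$$\|(P_W-P_{\mathcal A})\xi\|^2\le C|T|\log G,\qquad \|(P_W-P_S)\xi\|^2\le CN_S\log G,$$

$$|\xi_g|^2+|(P_{\mathcal A}\xi)_g|^2\le C\log G.$$

Put $\delta=G^{-3}$. Since the $z_g$ have bounded densities, we may also assume that $\min_g|z_g|>4\delta$. We fix data in this event. All estimates below are uniform in the data, in $S$ and over $\mathcal C_n(t)$.

**Step 1: separation of the true model.** Define

$$b_g=\frac{k_gQ_g\theta_g^0}{(\theta_g^0)^TQ_g\theta_g^0}\quad(g\in\mathcal A),\qquad b_g=0\quad(g\notin\mathcal A),$$

so that $|b|\le B$. Put $\tilde z=z-Vb$ and $\mathcal E(S)=\frac12\|(I-P_S)\tilde z\|^2$. We claim that, for a constant $c_1>0$,

$$\mathcal E(S)-\mathcal E(\mathcal A)+\ell(|T|-|R|)\ge c_1M_S,\qquad |(P_S-P_{\mathcal A})\tilde z|^2\le CM_S.\tag{4.9}$$

Both claims are trivial for $S=\mathcal A$. In general,

$$2\{\mathcal E(S)-\mathcal E(\mathcal A)\}=\|(P_W-P_S)\tilde z\|^2-\|(P_W-P_{\mathcal A})\tilde z\|^2.\tag{4.10}$$

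The projection $P_W-P_{\mathcal A}$ annihilates $\theta^0$ and $b$, and it is zero if $T$ is empty. Also,

$$\|Vb-\sqrt{v_1v_2}\,b\|=\big|(V^{1/2}-\sqrt{v_1v_2}\,V^{-1/2})b\big|\le DB.$$

By (4.7) and the noise bound,

$$\|(P_W-P_{\mathcal A})\tilde z\|\le(\gamma+o(1))\sqrt{2\ell|T|}.\tag{4.11}$$

Now suppose that $R$ is nonempty. Let $w=\theta_R^0/|\theta_R^0|$ and $v=w^TV_Ww\in[v_1,v_2]$. We have $0\le w^Tb\le k|R|/|\theta_R^0|\le k|\theta_R^0|/t^2$. Lemma 2, applied to $\Sigma_{WW}^{-1}$, gives

$$w^TP_W(\theta^0-Vb)=|\theta_R^0|-w^TV_Wb\ge(1-o(1))|\theta_R^0|-\omega(v)B.\tag{4.12}$$

Since $|\theta_R^0|/t\ge\sqrt{|R|}\ge1$, inequality (4.7) yields

$$|\theta_R^0|-\omega(v)B\ge\frac{|\theta_R^0|}{t}\big(t-\omega(v)B\big)\ge\sqrt{2\ell v|R|}+(1-\gamma)|\theta_R^0|.$$

Moreover $w^TP_S=0$, and $|w^Tx|\le\sqrt v\,\|x\|$ for every $x$ supported on $W$. Adding the noise, we obtain

$$\|(P_W-P_S)\tilde z\|\ge\sqrt{2\ell|R|}+c|\theta_R^0|-o(\sqrt{M_S}).$$

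This also holds when $R$ is empty. Together with (4.10) and (4.11), it proves the first claim in (4.9). The second follows from (4.11) and

$$\|(P_W-P_S)\tilde z\|\le C\big(|\theta_R^0|+B+\sqrt{N_S\log G}\big).$$

**Step 2: linearization of the log prior.** Let $\eta\to0$ with $\eta^2t^2\gg\log(Gt)$. For $g\in\mathcal A$, let $U_g$ be the closed ball with center $\theta_g^0$ and radius $\eta|\theta_g^0|$. On $U_g$ define $\psi_g$ by

$$\log p_g(x)=\log p_g(\theta_g^0)-b_g^T(x-\theta_g^0)+\psi_g(x).\tag{4.13}$$

Extend $\psi_g$ by composing it with the Euclidean projection onto $U_g$. By (4.1), $\psi_g$ is $o(1/t)$-Lipschitz and $|\psi_g|\le1$. Put

$$H(x)=\sum_{g\in\mathcal A}\psi_g(x_g),\qquad d_g(x_g)=\big(|x_g-\theta_g^0|-\tfrac12\eta|\theta_g^0|\big)_+,\qquad d(x)^2=\sum_{g\in\mathcal A}d_g(x_g)^2.$$

The function $d$ is the distance to a product of balls, so it is $1$-Lipschitz. The Lipschitz constant of $H$ is $o(\sqrt s/t)=o(\sqrt\ell)$.

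Since $\ell\gg\log G$, we have $\delta/\tau\to\infty$. For $x\notin U_g$ with $|x|\ge\delta$, (4.3) bounds the error in (4.13) by

$$C\big(\log G+\log|\theta_g^0|+|x-\theta_g^0|/|\theta_g^0|\big)=o\big(d_g(x)^2\big).$$

Here we used $d_g(x)\ge|x-\theta_g^0|/2\ge\eta|\theta_g^0|/2$. By monotonicity along rays, the resulting lower bound on $p_g$ also holds for $|x|<\delta$.

Choose $\varepsilon\to0$ with $\varepsilon\ell\ge1$ such that $H$ is $\varepsilon\sqrt\ell$-Lipschitz and these errors are at most $\varepsilon d_g^2$. Completing the square gives

$$-\tfrac12\|x-z\|^2-b^T(x-\theta^0)=-\tfrac12\|x-\tilde z\|^2+\text{constant}.$$

Let $q(x)$ be the posterior kernel $e^{-\|x-z\|^2/2}\prod_gp_g(x_g)$, divided by the exponential of this constant and by $\prod_{g\in\mathcal A}p_g(\theta_g^0)$. For all $x$,

$$q(x)\ge\exp\big\{-\tfrac12\|x-\tilde z\|^2+H(x)-\varepsilon d(x)^2\big\}\prod_{g\notin\mathcal A}p_g(x_g).\tag{4.14}$$

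Let $\Omega_S$ be the set where $|x_g|>\delta$ exactly for $g\in S$. On $\Omega_S$, Lemma 1 gives $\log p_g(x_g)\le-\ell+o(\ell)$ for $g\in T$. For $g\in R$ it gives $-\log p_g(\theta_g^0)=\ell+o(|\theta_g^0|^2)$, while $b_g^T(x_g-\theta_g^0)$ and $\psi_g(x_g)$ are bounded. Hence, on $\Omega_S$,

$$q(x)\le e^{\ell(|R|-|T|)+o(M_S)}\exp\big\{-\tfrac12\|x-\tilde z\|^2+H(x)+\varepsilon d(x)^2\big\}\prod_{g\notin S}p_g(x_g).\tag{4.15}$$

**Step 3: comparison of the integrals.** Fix $x_{S^c}=y$ with all $|y_g|\le\delta$, and let $\zeta\sim\mathcal N(0,V)$ be an auxiliary vector. For any $\Phi\ge0$,

$$\int e^{-\|x-\tilde z\|^2/2}\,\Phi(x)\,dx_S=I_S\,e^{-\|(I-P_S)(\tilde z-y)\|^2/2}\;\mathbb E\,\Phi(Y_{S,y}),\tag{4.16}$$

where

$$I_S=\det(\Sigma_{SS}/2\pi)^{-1/2},\qquad Y_{S,y}=P_S(\tilde z+\zeta)+(I-P_S)y.$$

Schur complements of principal submatrices of $\Sigma$ have spectrum in $[C_1,C_2]$, so $|\log(I_S/I_{\mathcal A})|\le CN_S=o(M_S)$. Further, $\|y\|\le CG^{-5/2}$ and $\|(I-P_S)\tilde z\|\le C(|\theta_R^0|+G)$. The exponential factor on the right of (4.16) is therefore $\exp\{-\mathcal E(S)+o(1+M_S)\}$.

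Put $x^*=P_{\mathcal A}\tilde z$, $Y=x^*+P_{\mathcal A}\zeta$ and $\Delta=Y_{S,y}-Y$. We use Gaussian concentration in the following form [5, Theorems 5.5 and 10.17]. A $K$-Lipschitz function $f$ of a standard normal vector satisfies

$$\mathbb Ee^{f-\mathbb Ef}\le e^{K^2/2},\qquad \mathbb P(f>\operatorname{med}f+r)\le e^{-r^2/(2K^2)}.$$

For a small constant $\kappa>0$,

$$\log\mathbb Ee^{\kappa|\Delta|^2}\le C(1+M_S),\qquad \log\mathbb Ee^{\kappa d(Y)^2}\le C\ell,\qquad \log\mathbb Ee^{\kappa|Y_g-x_g^*|^2}\le C.\tag{4.17}$$

The first bound follows from (4.9), because $(P_S-P_{\mathcal A})\zeta$ has a bounded covariance matrix of rank at most $mN_S$. For the second, use

$$d(Y)\le|V_{\mathcal A}b|+d\big(\theta^0+P_{\mathcal A}(\xi+\zeta)\big).$$

The first term is $O(\sqrt\ell)$. The second is a $C$-Lipschitz function of $\zeta$, and its median is zero because $\eta^2t^2\gg\log G$. The third bound in (4.17) holds because $m_g\le m$.

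For any group $g$, let $\Phi_g(x)=\exp(\sqrt\varepsilon\,|x_g-x_g^*|^2)$. At $x=Y_{S,y}$, the Lipschitz bounds give

$$H(x)+\varepsilon d(x)^2+\log\Phi_g(x)\le H(Y)+\varepsilon\ell+2\varepsilon d(Y)^2+2\sqrt\varepsilon\,|Y_g-x_g^*|^2+5\sqrt\varepsilon\,|\Delta|^2.$$

Apply Hölder's inequality to the four random terms. Use concentration for $H(Y)$, and Jensen's inequality with (4.17) for the other three. Integrating (4.15) by means of (4.16), and then over $y$, gives

$$\int_{\Omega_S}\Phi_g\,q\le I_{\mathcal A}\exp\big\{\ell(|R|-|T|)-\mathcal E(S)+\mathbb EH(Y)+C\varepsilon\ell+o(M_S)\big\}.$$

For the denominator, the prior probability that $|\theta_g|\le\delta$ for all $g\notin\mathcal A$ is at least $1-CG(\tau/\delta)^a\ge1/2$. Integrate (4.14) over this set, using (4.16) and Jensen's inequality. Since $|Y_{\mathcal A,y}-Y|\le1$ and $\mathbb E\,d(Y)^2\le C\ell$,

$$\int q\ge I_{\mathcal A}\exp\big\{-\mathcal E(\mathcal A)+\mathbb EH(Y)-C\varepsilon\ell\big\}.$$

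The term $\mathbb EH(Y)$ cancels in the ratio. By (4.9),

$$E(\Phi_g1_{\Omega_S}\mid\mathbf y,\tau)\le\exp(-c_1M_S/2+C\varepsilon\ell).$$

Summing over $S$, with $M_S\ge c\ell N_S$ and $\ell\gg\log G$, we conclude that

$$E(\Phi_g1_{\Omega_{\mathcal A}^c}\mid\mathbf y,\tau)\le e^{-c\ell},\qquad E(\Phi_g\mid\mathbf y,\tau)\le e^{C\varepsilon\ell}.\tag{4.18}$$

**Step 4: the decision rule.** If $g\notin\mathcal A$, then $x_g^*=0$ and $|x_g|\le\varepsilon^{-1/4}\Phi_g(x)$. Since $\varepsilon\ell\ge1$, the first bound in (4.18) gives

$$|\bar\theta_g|\le\delta+\ell^{1/4}e^{-c\ell}\le2\delta<|z_g|/2.$$

Thus no inactive group is selected.

If $g\in\mathcal A$, the second bound and Jensen's inequality give $|\bar\theta_g-x_g^*|^2\le C\sqrt\varepsilon\,\ell=o(t^2)$. Apply (4.12) with $R=\{g\}$ and $W=\mathcal A$, and then use (4.8) and the bound on $(P_{\mathcal A}\xi)_g$. This yields

$$|\bar\theta_g|\ge(1-\gamma/2-o(1))|\theta_g^0|.$$

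Since $|z_g|=(1+o(1))|\theta_g^0|$ and $\gamma<1$, every active group is selected. ∎

### Proof of Theorem 1(b)

Choose $\gamma<1$ so close to one that $t_n\le t:=\gamma t^*$ for large $n$ and

$$\gamma^2>\max\Big\{\frac12,\ \frac{v_1+v_2-\sqrt{v_1v_2}}{v_2}\Big\}.$$

Because $t^*\ge t_{\rm II}\ge\sqrt{2\ell v_2}$, condition (4.5) holds with a fixed $\epsilon_1$ for every $v\ge\sqrt{v_1v_2}$. Also $t^2\ge c\sqrt s\gg\log s$. For each $n$ we choose one of two examples.

**Case (I): $t^*=t_{\rm I}$.** Take $\operatorname{Star}(v,0,t)$ with $v=\sqrt{v_1v_2}$. In Lemma 4,

$$\rho=B=\frac{\sqrt{2\ell}}{\gamma D}\to\infty,\qquad \mu^2=D^2vB^2=\frac{2v\ell}{\gamma^2}.$$

Lemma 3(b) gives $\bar\theta_1=\mu e+o(|\mu|)$, whereas $|z_1|\le\sqrt\rho=o(|\mu|)$. The inactive hub is selected with probability tending to one.

**Case (II): $t^*=t_{\rm II}$.** Let $v$ attain the maximum that defines $t_{\rm II}$. Since $\omega$ is symmetric about the midpoint of $[v_1,v_2]$, we have $v\ge(v_1+v_2)/2$. Take $\operatorname{Star}(v,t,t)$ and put $B^*=k\sqrt s/t^*$. Then

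$$t^*=\omega(v)B^*+\sqrt{2\ell v}.$$

As $t^*\ge t_{\rm I}$, we also have $DB^*\le\sqrt{2\ell}$. Hence $\rho\asymp t$, and $\omega(v)B^*\le t^*/2$ by Lemma 2. It follows that

$$0\le\mu=\gamma t^*-\omega(v)B^*/\gamma\le\sqrt{2\ell v}-(1-\gamma)t^*.$$

Lemma 3(c) gives $\bar\theta_1=o(t)$, whereas $|z_1|\sim t$. The active hub is omitted with probability tending to one. ∎

### Proof of Theorem 2

Choose $\gamma<1$ with $t_n\le t:=\gamma t_{\rm I}(\ell_n)$ for large $n$, and use the example of Case (I). Here $t^2\asymp s/\ell_n\gg\sqrt s\gg\ell_n$, so (4.5) holds for all $\ell\le\ell_n$. For these values of $\ell$ we also have $2v\ell\le\gamma^2\mu^2$.

Lemmas 3(b) and 4 show that, with probability tending to one, $\bar\theta_1=\mu e+o(|\mu|)$ uniformly over $\tau\in[\tau_n,1]$. The same expansion holds for every average over this interval, and hence for the full Bayes posterior mean. Since $|z_1|=o(|\mu|)$, the inactive hub is selected in every case. The last assertion follows on taking $\ell_n=2aC\log G$. ∎

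### Proof of Corollary 1

With $B=k\sqrt s/t$, the condition $t\ge t^*(\ell)$ is equivalent to (4.7) with $\gamma=1$. These inequalities imply $t\ge B\Psi$, that is, $t^2\ge k\Psi\sqrt s$. Conversely, they hold when $t^2=k\Psi\sqrt s$ and $2\ell=D^2B^2$, which is the choice (3.1). Thus $\min_\ell t^*(\ell)^2=k\Psi\sqrt s$. The minimizing $\ell$ has order $\sqrt s\gg\log G$, so Theorem 1(a) gives the first assertion.

For the second, pass to subsequences. If $\ell\gg\log G$, use Theorem 1(b). If $\ell=O(\log G)$, use Theorem 2, noting that $s/\log G\gg\sqrt s$.

Finally, write $v=v_1\cos^2\varphi+v_2\sin^2\varphi$ with $\varphi\in[0,\pi/2]$. Then

$$\frac{\omega(v)+D\sqrt v}{v_2-v_1}=\sin\varphi\cos\varphi+\frac{\sqrt v}{\sqrt{v_1}+\sqrt{v_2}}.$$

At $\varphi=\pi/4$ this is at least $1$. It is at most $\sin\varphi\cos\varphi+\max(\sin\varphi,\cos\varphi)\le3\sqrt3/4$, and also at most $\frac12+\sqrt{v_2}/(\sqrt{v_1}+\sqrt{v_2})$. This proves (3.2). ∎

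### Proof of Theorem 3

Choose $\gamma\in(1/2,1)$ with $t_n^2\le t^2:=\gamma k(v_2-v_1)\sqrt s$ for large $n$. Take $\operatorname{Star}(v,t,t)$ with $v=(v_1+v_2)/2$. Then $v''=v$, $\omega(v)=(v_2-v_1)/2$, $\rho\asymp t$ and

$$\frac\mu t=1-\frac1{2\gamma}\in\Big(0,\frac12\Big).$$

Fix $v_*\in(v,v_2)$ and work on the event in the proof of Lemma 4. On it, $|z_1|\sim|z_2|\sim t$.

If $2\ell v_*\le t^2$, then (4.5) holds. Lemma 3(a) gives $|\bar\theta_1|\le\mu+o(t)<|z_1|/2$, so the active hub is omitted.

If $2\ell v_*>t^2$, consider the isolated active group $2$. Its posterior has the form in Lemma 3, with $\Lambda(h)=\exp\{-|h-z_2|^2/(2v_2)\}$, variance $v_2$ and $\mu=\rho=t$. Since $2v_2\ell>(v_2/v_*)t^2$, Lemma 3(c) gives $\bar\theta_2=o(t)$, so group $2$ is omitted.

These conclusions hold along every sequence of values of $\tau$, and the event does not depend on $\tau$. For large $n$, the rule therefore fails on this event for all $\tau\in(0,1]$ simultaneously. ∎

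## 5 Concluding Remarks

A polynomial tail makes the shrinkage of each large coefficient small, but correlation can pass the combined shrinkage of many coefficients to a single group. Under Assumption 1, this raises the worst-case signal requirement of half-thresholding to order $\sigma s^{1/4}/\sqrt n$. Attaining that order takes a global parameter far smaller than those used in [9].

The proof also gives a reason for the cut-off of one half. By (4.8), the two inequalities that ensure the posterior prefers the true model already keep the bias of each active group below half of its signal.

Some questions remain open. For data-dependent $\tau$, the critical value of $t^2/(k\sqrt s)$ lies between $v_2-v_1$ and $\Psi$, and we have not identified it. Our full Bayes lower bound covers only hyperpriors supported as in Theorem 2. We have also not treated unknown $\sigma$, growing group sizes or more predictors than observations.
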